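# CGNE-Iterations with Preconditioning in the Data Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ill-posed equation $Tx=y$ can be preconditioned by measuring residuals with an unbounded weight $W\ge I$. The noise may then have infinite norm, and CGNE stopped by the discrepancy principle can diverge. We give two remedies. The first is a stopping rule for the unmodified iteration, which requires a bound on the noise propagation. The second is a restarted iteration with truncated weights. It needs only the noise level, and its error decreases in every step, for every weight. If $WT$ is bounded, both methods satisfy oracle inequalities. For Hilbert scale weights $W=L^{2t}$, a one-sided smoothing condition of order $a$, and a source condition of order $u$ for the preconditioned operator, we prove the rate $\delta^{u/(a+u)}$ and bound the number of steps. For $t\le a/2$, both methods achieve this for all $u>0$. The second also does so for $a/2<t<a$, provided that $u<a(a-t)/(2t-a)$.

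## 1 Introduction

We consider the equation

$$Tx=y \tag{1}$$

for a bounded linear operator $T\neq0$ between real Hilbert spaces $\mathcal X$ and $\mathcal Y$. The equation is assumed to be solvable, and $x^\dagger$ denotes its solution of minimal norm. The available data satisfy

$$y^\delta=y+\zeta,\qquad \|\zeta\|\le\delta, \tag{2}$$

with a known $\delta>0$. By a theorem of Nemirovskii [11], the conjugate gradient method for the normal equations (CGNE) is of optimal order when it is stopped at the first iterate with

$$\|y^\delta-Tx_k\|\le\tau\delta . \tag{3}$$

Continuing [5], Egger [3] showed that CGNE can be accelerated by a Hilbert scale over $\mathcal X$. His analysis needs only an upper bound for $T$ in that scale. If $T$ smooths by $a$ orders, the preconditioner may undo at most $a/2$ of them.

One can instead precondition in the data space [4], by minimizing $\|W^{1/2}(y^\delta-Tx)\|$ with a weight $W$. This leaves the norm of $\mathcal X$ unchanged. For $W=L^{2t}$, where $L$ generates a Hilbert scale over $\mathcal Y$, the corresponding one-sided condition is

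$$\|T^*z\|\le\overline m\,\|L^{-a}z\|\qquad\text{for all } z\in\mathcal Y . \tag{4}$$

For CGNE this approach was left open in [3, Remark 7], because (3) is no longer a suitable rule. The failure is severe: in Example 1 below, all elements of the preconditioned Krylov spaces that satisfy (3) have errors tending to infinity along a sequence $\delta\to0$.

We solve this problem, and we remove the limit $a/2$ for a range of smoothness. The results are as follows.

* For any weight with $WT$ bounded, we give a stopping rule for the unmodified iteration and prove an oracle inequality (Theorem 1). The rule uses a bound on the noise propagation, which is explicit under (4).
* If the weight is truncated at a decreasing level, semiconvergence disappears. The error decreases in every step, and the iteration ends with (3). No link condition is used. For bounded $WT$, the final error is bounded by a constant times the worst-case error of optimally tuned iterated Tikhonov regularization with the same weight (Theorem 2).
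* Under (4), with $t\le a/2$, both methods attain the analogues of the rates and the polynomial iteration bounds of [3]. The second method attains them for every $t<a$, provided that the smoothness index satisfies $u(2t-a)<a(a-t)$ (Theorem 3).
* In the settings of these three theorems, the methods converge for every $x^\dagger$. They also attain the usual rates under the classical logarithmic source conditions (Corollary 1), which settles the data space version of a question in [3, Example 4].

Theorem 4 is a converse: for bounded $WT$, no other choice of the stopping index gives a better Hölder exponent within the range considered there.

As in [3], Hölder source conditions refer to the preconditioned operator; Remark 1 explains their meaning. All statements concern exact arithmetic, and the iteration numbers are upper bounds.

Several ingredients come from earlier work. Hanke's rule for the classical CG method [7, Chapter 4] applies when the right-hand side of the normal equations has an error $O(\delta)$. Under (4), the resulting rate is the optimal one only at the endpoint $t=a/2$. Our first rule connects that rule with (3). Its analysis uses Nemirovskii's orthogonality argument [11] and interpolated iterates as in Hucker and Reiß [10]. That paper, and Blanchard and Mathé [1], treat CGNE under statistical noise by other stopping rules. The identity behind our monotonicity result is of the type used by Hanke [8]. Donatelli and Hanke [2] obtain monotone errors with varying data space preconditioners, assuming that an operator close to $T$ is available. We make no such assumption.

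Section 2 collects the facts that we need on weights and on CGNE. Section 3 contains the two methods and their analysis, and Section 4 gives examples.

## 2 On weights in the data space and the method of conjugate gradients

### 2.1 Weights and Hilbert scales

A *weight* is a selfadjoint, possibly unbounded operator $W\ge I$ in $\mathcal Y$. For $\omega>0$ we put

$$W_\omega=\min(W,\omega),\qquad \langle d,z\rangle_\omega=\langle W_\omega d,z\rangle,\qquad \|d\|_\omega^2=\langle d,d\rangle_\omega .$$

Then $\|d\|_1=\|d\|$ and $\|d\|_\omega\le\sqrt\omega\,\|d\|$. The norm $\|d\|_\omega$ is nondecreasing in $\omega$, whereas $\|d\|_\omega/\sqrt\omega$ decreases to zero as $\omega\to\infty$.

If $W^{1/2}T$ is everywhere defined and bounded, we set $A=(W^{1/2}T)^*W^{1/2}T$ and $\|v\|_A=\|A^{1/2}v\|$. We write $E_\alpha$ for the spectral projection of $A$ onto $[0,\alpha]$. We have $\mathcal N(A)=\mathcal N(T)$, $T^*T\le A$, and $A_\omega:=T^*W_\omega T\le A$. In particular,

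$$|\langle T^*W_\omega d,v\rangle|\le\|d\|_\omega\|v\|_A . \tag{5}$$

If $WT$ is everywhere defined and bounded, we set $S=(WT)^*$. Then $A=ST$, $SW^{-1}=T^*$, and $\mathcal R(S)\perp\mathcal N(A)$. With $d'=d-W^{-1}W_\omega d$ one obtains

$$Sd=T^*W_\omega d+Sd',\qquad \|d'\|\le\|d\|_\omega/\sqrt\omega . \tag{6}$$

**Definition 1** *Let $WT$ be bounded. A continuous function $\kappa$ on $(0,\infty)$ is a noise bound if $\kappa(\alpha)$ is nonincreasing, $\sqrt\alpha\,\kappa(\alpha)$ is nondecreasing, and*

$$\kappa(\alpha)\ge\kappa_0(\alpha):=\|(A+\alpha)^{-1/2}S\| .$$

The functions $\kappa_0$ and $\|S\|/\sqrt\alpha$ are always noise bounds.

**Assumption 1** *The operator $L\ge I$ is selfadjoint in $\mathcal Y$, condition (4) holds, and $W=L^{2t}$ with $0<t<a$.*

Under this assumption we abbreviate

$$q=\frac t{a-t},\qquad \vartheta=\frac{1+q}2=\frac a{2(a-t)} .$$

**Proposition 1** *Let Assumption 1 hold. Then $W^{1/2}T$ is bounded and $\|A\|\le\overline m^2$. If $t\le a/2$, then $WT$ is bounded and $\kappa(\alpha)=(\overline m/\sqrt\alpha)^q$ is a noise bound. If $t>a/2$, then*

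$$\|W_\omega T\|\le\overline m\,\omega^{\frac12-\frac1{2q}},\qquad \|A-A_\omega\|\le\overline m^2\omega^{-1/q}.$$

PROOF. By duality, (4) means $\|L^aT\|\le\overline m$, which gives the first assertion. For $t\le a/2$ we have $q\le1$, and the interpolation inequality yields

$$\|WTv\|\le\|L^tTv\|^{1-q}\|L^aTv\|^q\le(\overline m/\sqrt\alpha)^q\,\|(A+\alpha)^{1/2}v\| .$$

For $t>a/2$, apply the spectral theorem for $L$ to the scalar inequalities $\min(\lambda^{2t},\omega)\lambda^{-a}\le\omega^{1-a/(2t)}$ and $(\lambda^{2t}-\omega)_+\lambda^{-2a}\le\omega^{1-a/t}$. □

The source condition corresponding to that of [3] is

$$x^\dagger=A^\mu w,\qquad\|w\|\le R,\qquad \mu=\frac u{2(a-t)}>0 . \tag{7}$$

**Remark 1** For $u=a-t$, condition (7) says that $x^\dagger\in\mathcal R((L^tT)^*)$. This can be checked without a lower bound for $T$; see Example 2. If the two sides of (4) are equivalent, the Heinz inequality [6] gives $\|v\|_A\sim\|(T^*T)^{(a-t)/(2a)}v\|$. For $u\le a-t$, a second application then shows that (7) is the classical condition $x^\dagger\in\mathcal R((T^*T)^{u/(2a)})$.

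To count iterations, we assume that for some $c_0>0$ and $\sigma\ge0$,

$$\operatorname{rank}\,(I-E_{c_0j^{-2\sigma}})\le j\qquad\text{for all } j\ge1 . \tag{8}$$

This always holds with $\sigma=0$. It holds with $\sigma>0$ if the singular values of $W^{1/2}T$ are $O(j^{-\sigma})$. By the min-max principle, it is inherited by every $A_\omega$.

### 2.2 The weighted CGNE iteration

Let $WT$ be bounded.

**Algorithm 1 (CGNE with weight $W$)**

Given $x_0$, put $d_0=y^\delta-Tx_0$ and $p_0=g_0=Sd_0$. For $k=0,1,\dots$, while $g_k\ne0$, compute

$$
\begin{aligned}
s_k&=\|g_k\|^2/\|p_k\|_A^2, & x_{k+1}&=x_k+s_kp_k, & d_{k+1}&=d_k-s_kTp_k,\\
g_{k+1}&=Sd_{k+1}, & p_{k+1}&=g_{k+1}+\tfrac{\|g_{k+1}\|^2}{\|g_k\|^2}\,p_k .
\end{aligned}
$$

This is the conjugate gradient method for $Ax=b$ with $b=Sy^\delta$. We use the following standard properties [6, 7].

The iterate $x_k$ lies in $x_0+\mathcal K_k$, where $\mathcal K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$, and $g_k=b-Ax_k$ is orthogonal to $\mathcal K_k$. Since the $g_j$ are mutually orthogonal,

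$$\hat g_k:=\Big(\sum_{j\le k}\|g_j\|^{-2}\Big)^{-1/2}=\min_{x\in x_0+\mathcal K_k}\|b-Ax\|, \tag{9}$$

where $\hat g_k=0$ if $g_k=0$. For $g_k\ne0$, the minimum is attained at the convex combination $\bar x_k=\hat g_k^2\sum_{j\le k}\|g_j\|^{-2}x_j$. The recursion for $p_k$ shows that

$$x_{k+1}-x_k=h_k\,S(y^\delta-T\bar x_k),\qquad h_k=s_k\|g_k\|^2/\hat g_k^2>0 . \tag{10}$$

Furthermore, $g_k=r_k(A)g_0$, where the $r_k$ are the orthogonal polynomials for the measure $d\|E_\lambda g_0\|^2$, normalized by $r_k(0)=1$. Their zeros are positive and interlace. The smallest zero of $r_k$ is the minimum of $\|v\|_A^2/\|v\|^2$ over $\mathcal K_k\setminus\{0\}$.

We repeatedly use an elementary fact. Let $r$ be a nonconstant polynomial with $r(0)=1$ and only positive real zeros. Let $\theta$ be its smallest zero and $\gamma=1/|r'(0)|$. The product representation of $r$ gives

$$\gamma\le\theta,\qquad \max(0,1-\lambda/\gamma)\le r(\lambda)\le e^{-\lambda/\gamma}\quad\text{for } 0\le\lambda\le\theta . \tag{11}$$

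The next lemma is a version of the construction behind [6, Theorem 7.14].

**Lemma 1** *Let (8) hold, and let $m\ge1$ and $j\ge2$ be integers. There are a polynomial $p$ of degree at most $(m+1)j$ with $p(0)=1$, and a number $0<\gamma\le4c_0j^{-2\sigma-2}$, such that on the spectrum of $A$*

$$0\le p\le\min\{1,(m\gamma/\lambda)^m\},\qquad 1-p\le\lambda/\gamma,\qquad(\lambda+\gamma)p^2\le\gamma .$$

PROOF. Put $\Lambda=c_0j^{-2\sigma}$. Define the polynomial $F$ of degree $j-1$ by $F(\sin^2\varphi)=(\sin j\varphi)^2/(j\sin\varphi)^2$. Its zeros are $\sin^2(i\pi/j)$ for $1\le i<j$, and $|F'(0)|=(j^2-1)/3$. Let

$$p(\lambda)=F(\lambda/\Lambda)^m\prod_{\lambda_i>\Lambda}(1-\lambda/\lambda_i),\qquad\gamma=1/|p'(0)|,$$

where the product runs over the at most $j$ eigenvalues of $A$ above $\Lambda$. Then $j^2/(4\Lambda)\le1/\gamma\le mj^2/\Lambda$.

At these eigenvalues $p$ vanishes, and all claims hold. On $[0,\Lambda]$ put $v=j^2\lambda/\Lambda$, so that $v\ge\lambda/(m\gamma)$. There $0\le p\le\min(1,v^{-m})$, which gives the first claim. Up to the first zero $\Lambda\sin^2(\pi/j)$, the other two claims follow from (11). Beyond it we have $\lambda\ge\gamma$ and $v\ge4$, so that $(1+\lambda/\gamma)p^2\le(1+mv)v^{-2m}\le1$. □

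## 3 Convergence analysis

Throughout this section $\tau>4$ is fixed and $x_0=0$.

### 3.1 A stopping rule for the unmodified iteration

Let $WT$ be bounded, and let $\kappa$ be a noise bound. We stop Algorithm 1 at the first index $k=k_*$ for which there is a $\gamma>0$ with

$$\|d_k\|_{\kappa(\gamma)^2}\le\tau\delta\,\kappa(\gamma)\qquad\text{and}\qquad\hat g_k\le\tau\delta\sqrt\gamma\,\kappa(\gamma). \tag{12}$$

**Remark 2** The first inequality is a discrepancy test for the filtered residual $\min(W/\kappa(\gamma)^2,1)^{1/2}d_k$. It becomes weaker as $\gamma$ decreases, and the second inequality limits how small $\gamma$ may be. The test needs no additional application of $T$ or $T^*$. For $W=I$ and $\kappa=1$, it is (3). For $\kappa(\alpha)=\|S\|/\sqrt\alpha$, it is Hanke's rule $\hat g_k\le\tau\delta\|S\|$.

We write

$$\xi=S\zeta,\qquad\eta(\alpha)=\delta\kappa(\alpha),\qquad\beta(\alpha)=\|e^{-A/\alpha}x^\dagger\| .$$

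Thus $b=Ax^\dagger+\xi$ and $\|(A+\alpha)^{-1/2}\xi\|\le\eta(\alpha)$. Consequently,

$$\|\phi(A)\xi\|_A\le\sqrt2\,\eta(\gamma)\qquad\text{if } |\phi(\lambda)|\le\min(1/\gamma,1/\lambda)\text{ on the spectrum of }A. \tag{13}$$

The numbers $\pi_k=|r_k'(0)|$ increase strictly and satisfy $\pi_k\ge k/\|A\|$. Let $k(\alpha)$ be the last index reached by the algorithm with $\pi_k\le1/\alpha$. By (11),

$$\alpha\|v\|^2\le\|v\|_A^2\qquad\text{for } v\in\mathcal K_{k(\alpha)} . \tag{14}$$

**Lemma 2** *For every $\alpha>0$ and $k=k(\alpha)$,*

$$\max\big\{\|x_k-x^\dagger\|_A,\ \hat g_k/\sqrt\alpha\big\}\le3\eta(\alpha)+8\sqrt\alpha\,\beta(40\alpha).$$

PROOF. *Step 1: interpolated iterates.* Suppose that $1/\gamma=(1-s)\pi_j+s\pi_{j+1}$ with $0<s\le1$. Put

$$x^\gamma=(1-s)x_j+sx_{j+1},\qquad r=(1-s)r_j+sr_{j+1}.$$

By interlacing, $r$ has $j+1$ positive zeros, and $|r'(0)|=1/\gamma$. Let $\theta$ be the smallest zero, and let $\tilde r=r/(1-\lambda/\theta)$. This polynomial has degree $j$, and its leading coefficient has the sign of that of $r_j$. With $d\nu=d\|E_\lambda b\|^2$, orthogonality gives

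$$\int r\tilde r\,d\nu=(1-s)\int r_j\tilde r\,d\nu\ge0 . \tag{15}$$

For $\lambda>\theta$ we have $-r\tilde r\ge\theta r^2/\lambda$, and on $[0,\theta]$ we have $0\le r\tilde r\le e^{-\lambda/\gamma}$. Hence

$$\int_{(\theta,\infty)}\frac{r^2}\lambda\,d\nu\le\frac1\gamma\,\|e^{-A/(2\gamma)}b\|^2 . \tag{16}$$

Let $\phi=(1-r)/\lambda$ on $[0,\theta]$ and $\phi=1/\lambda$ on $(\theta,\infty)$. Then

$$x^\gamma-x^\dagger=\phi(A)\xi-r(A)E_\theta x^\dagger-A^{-1}r(A)(I-E_\theta)b .$$

We estimate these terms by (13), (11) and (16), respectively. Since $e^{-\lambda/\gamma}/\gamma\le1/(\lambda+\gamma)$,

$$
\begin{aligned}
\|x^\gamma-x^\dagger\|_A&\le(1+\sqrt2)\eta(\gamma)+\|A^{1/2}e^{-A/\gamma}x^\dagger\|+\gamma^{-1/2}\|Ae^{-A/(2\gamma)}x^\dagger\|\\
&\le(1+\sqrt2)\eta(\gamma)+2\sqrt\gamma\,\beta(4\gamma).
\end{aligned}\tag{17}
$$

The last step uses $\sup_{v\ge0}\sqrt v\,e^{-3v/4}+\sup_{v\ge0}v\,e^{-v/4}<2$.

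*Step 2: the iterate $x_k$.* If $\pi_k\ge1/(10\alpha)$, then $x_k=x^\gamma$ for some $\gamma\in[\alpha,10\alpha]$, and (17) gives the claim.

Next suppose that $\pi_k<1/(10\alpha)$ and $g_k\ne0$. Then $x^\alpha$ and $x^{10\alpha}$ both lie on the segment $[x_k,x_{k+1}]$, and

$$x_k=(1+c)x^{10\alpha}-c\,x^\alpha\qquad\text{with } 0\le c\le1/9 .$$

The claim follows from (17), because $\frac{11}9(1+\sqrt2)<3$ and $\frac{22}9\sqrt{10}<8$.

Finally, if $g_k=0$, then $\nu$ is supported on the zeros of $r_k$. In the remaining case these exceed $\alpha$, so that $x_k-x^\dagger=A^{-1}(I-E_\alpha)\xi-E_\alpha x^\dagger$. Now (13) gives the claim.

*Step 3: the bound for $\hat g_k$.* We may assume $g_k\ne0$. Take $\gamma=\alpha$ in Step 1, so that $\tilde r$ has degree at most $k$. By (9) and (15),

$$\hat g_k^2\le\int\tilde r^2d\nu\le\int\tilde r^2\,(3-2\lambda/\theta)\,d\nu\le3\int_{[0,3\theta/2]}\tilde r^2d\nu .$$

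Since $|1-v|\le e^{-v/3}$ for $0\le v\le3/2$, we have $\tilde r^2\le e\cdot e^{-2\lambda/(3\alpha)}$ on $[0,3\theta/2]$. Therefore

$$\hat g_k\le\sqrt{3e}\,\big(\|e^{-A/(3\alpha)}\xi\|+\|Ae^{-A/(3\alpha)}x^\dagger\|\big).$$

It remains to note that $3e(1+v)e^{-2v/3}<9$ and $\sqrt{3e}\,v\,e^{-v/3}\le8e^{-v/40}$ for $v\ge0$. □

**Theorem 1** *Let $WT$ be bounded, and let $\kappa$ be a noise bound. Then rule (12) stops Algorithm 1 after finitely many steps, and*

$$\|x_{k_*}-x^\dagger\|\le C\inf_{\alpha>0}\Big(\|e^{-A/\alpha}x^\dagger\|+\frac{\delta\kappa(\alpha)}{\sqrt\alpha}\Big),$$

*where $C$ depends only on $\tau$.*

PROOF. Call $\alpha$ *admissible* if $8\sqrt\alpha\,\beta(40\alpha)\le(\tau-4)\eta(\alpha)$. All sufficiently small $\alpha$ are admissible. Fix an admissible $\alpha$. For all $k$ and $\omega$ we have

$$\|d_k\|_\omega\le\delta\sqrt\omega+\|x_k-x^\dagger\|_A . \tag{18}$$

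Lemma 2 therefore shows that (12) holds for $k=k(\alpha)$ with $\gamma=\alpha$. Hence $k_*\le k(\alpha)$.

Put $v=x_{k(\alpha)}-x_{k_*}$. This vector lies in $\mathcal K_{k(\alpha)}$ and is $A$-orthogonal to $\mathcal K_{k_*}$. Thus

$$\|v\|_A^2=\langle b-Ax,v\rangle\qquad\text{for every } x\in\mathcal K_{k_*}.$$

Let $\gamma$ be a number for which (12) holds at $k_*$. If $\gamma\le\alpha$, we choose $x$ as the minimizer in (9). By (14) and the monotonicity of $\sqrt\alpha\,\kappa(\alpha)$,

$$\|v\|_A\le\hat g_{k_*}/\sqrt\alpha\le\tau\eta(\alpha).$$

If $\gamma>\alpha$, we choose $x=x_{k_*}$ and split $Sd_{k_*}$ by (6) with $\omega=\kappa(\gamma)^2$. Then $\|d'\|\le\tau\delta$. By (5) and (14),

$$\|v\|_A\le\tau\eta(\gamma)+\sqrt2\,\tau\eta(\alpha)\le3\tau\eta(\alpha).$$

In both cases Lemma 2 gives $\|x_{k_*}-x^\dagger\|_A\le4\tau\eta(\alpha)$.

On $[0,\alpha]$ we have $1-\lambda/\alpha\le r_{k_*}\le1$ by (11). It follows that

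$$\|x_{k_*}-x^\dagger\|\le\|E_\alpha x^\dagger\|+\frac{\|E_\alpha\xi\|}\alpha+\frac{\|x_{k_*}-x^\dagger\|_A}{\sqrt\alpha}\le6\tau\,\frac{\eta(\alpha)}{\sqrt\alpha}.$$

Here we used admissibility, $\|E_\alpha x^\dagger\|\le e^{1/40}\beta(40\alpha)$ and $\|E_\alpha\xi\|\le\sqrt{2\alpha}\,\eta(\alpha)$.

Now let $\alpha'>0$ be arbitrary. If $\alpha=\alpha'/40$ is admissible, we use $\eta(\alpha)/\sqrt\alpha\le40\,\eta(\alpha')/\sqrt{\alpha'}$. Otherwise, by continuity, some $\alpha<\alpha'/40$ satisfies the admissibility condition with equality. For this value, $\eta(\alpha)/\sqrt\alpha\le8\beta(\alpha')/(\tau-4)$. □

### 3.2 An iteration with monotone error

The second method needs no noise bound. It uses only the bounded operators $W_\omega$, and so it is defined for every weight.

**Algorithm 2 (CGNE with truncated weights)**

Put $x=0$. Choose an integer $n_0\ge0$ such that $\|y^\delta\|_\omega\le\tau\delta\sqrt\omega$ for $\omega=2^{n_0}$.

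For $n=n_0,n_0-1,\dots,0$, carry out *stage $n$*:

1. Set $\omega=2^n$ and $\varrho=\tau\delta\sqrt\omega$.
2. Restart Algorithm 1 at $x$ with the weight $W_\omega$.
3. Update $x$ by steps of that algorithm as long as $\|y^\delta-Tx\|_\omega>\varrho$.

Stages with $n\ge n_0$ would make no steps, so we may regard the algorithm as starting at $n=\infty$. We number all iterates consecutively and write $e_k=x_k-x^\dagger$. The quantities $\hat g_k$, $\bar x_k$ and $h_k$ refer to the stage in which step $k$ is made. Finally, $H_k=\sum_{j<k}h_j$.

At the start of a stage, the residual satisfies $\|d\|_\omega\le\|d\|_{2\omega}\le\sqrt2\varrho$. CGNE does not increase $\|d\|_\omega$. Hence

$$\|y^\delta-Tx\|_\omega\le\sqrt2\,\varrho \tag{19}$$

for every convex combination $x$ of iterates of that stage.

**Lemma 3** *For every weight, Algorithm 2 ends at an iterate $x_K$ satisfying (3). Every step, made in a stage with tolerance $\varrho$, satisfies*

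$$\|e_k\|^2-\|e_{k+1}\|^2\ge\tfrac14h_k\varrho^2,\qquad\hat g_k\|e_k\|\ge\tfrac12\varrho^2 . \tag{20}$$

*Suppose in addition that $W^{1/2}T$ is bounded and (8) holds. Then a stage that starts with error $e$ makes at most $C(\|e\|/\varrho)^{1/(\sigma+1)}$ steps, where $C$ depends only on $c_0$, $\sigma$ and $\|A\|$. After $2j$ steps of a stage, $j\ge2$, one has $\hat g_k\le\sqrt{8c_0}\,j^{-\sigma-1}\varrho$.*

PROOF. Within a stage, the Galerkin property gives $\langle d_i,d_k\rangle_\omega=\|d_k\|_\omega^2$ for $i\le k$. Put $\bar d=y^\delta-T\bar x_k$. We have $-Te_k=d_k-\zeta$ and $\|\zeta\|_\omega\le\varrho/\tau$. By (10) and (19),

$$
\begin{aligned}
\|e_k\|^2-\|e_{k+1}\|^2&=h_k\langle d_k+d_{k+1}-2\zeta,\bar d\,\rangle_\omega\\
&\ge h_k\big(\|d_k\|_\omega^2+\|d_{k+1}\|_\omega^2-2\sqrt2\,\varrho^2/\tau\big)\ge\tfrac14h_k\varrho^2 .
\end{aligned}
$$

Similarly,

$$\varrho^2<\langle d_k,\bar d\,\rangle_\omega\le\sqrt2\,\varrho^2/\tau+\hat g_k\|e_k\| .$$

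This proves (20). If $g_k=0$, then $x_k$ minimizes the weighted residual, so that $\|d_k\|_\omega\le\varrho/\tau$. Thus no breakdown occurs before the end of a stage.

Now apply Lemma 1 with $m=1$ to $A_\omega$. By the minimizing properties of $\|d_k\|_\omega$ and $\hat g_k$, after $2j$ steps of the stage we have

$$\|d_k\|_\omega\le\varrho/\tau+\sqrt\gamma\,\|e\|,\qquad\hat g_k\le\sqrt{2\gamma}\,\varrho,\qquad\gamma\le4c_0j^{-2\sigma-2}.$$

Without (8), this still holds with $\sigma=0$ and $c_0=\|A_\omega\|$. Hence every stage is finite, and the last stage, with $W_1=I$, ends with (3).

Under (8), we obtain the bound for $\hat g_k$ and at most $C\big(1+(\|e\|/\varrho)^{1/(\sigma+1)}\big)$ steps. The term $1$ can be dropped, because a stage that makes a step satisfies $\varrho<\varrho/\tau+\|A\|^{1/2}\|e\|$. □

The iterates are no longer polynomials in one fixed operator applied to the data. We therefore regard them as perturbed gradient steps for $A$. Let $W^{1/2}T$ be bounded. For a convex combination $x$ of iterates of a stage, define

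$$f(x)=T^*W_\omega(y^\delta-Tx)+A(x-x^\dagger),\qquad F_\alpha(x)=\|(A+\alpha)^{-1}f(x)\|,$$

with the level $\omega$ of that stage. If $WT$ is bounded, then (6) gives $f(x)=S(\zeta-d')$, and (19) implies

$$F_\alpha(x)\le2\tau\Psi(\alpha),\qquad\text{where }\Psi(\alpha):=\delta\|(A+\alpha)^{-1}S\| . \tag{21}$$

**Lemma 4** *Let $W^{1/2}T$ be bounded, and let $x_k$ be an iterate of a stage with tolerance $\varrho$, possibly its starting point. Then, for every $\alpha>0$,*

$$\|(I-E_\alpha)e_k\|\le\sqrt{2/\alpha}\,\varrho+2F_\alpha(x_k), \tag{22}$$

$$\|E_\alpha e_k\|\le e^{\alpha H_k}\Big(\|E_\alpha x^\dagger\|+2\alpha\sum_{j<k}h_jF_\alpha(\bar x_j)\Big). \tag{23}$$

PROOF. Apply $A^{-1}(I-E_\alpha)$ to the identity $Ae_k=f(x_k)-T^*W_\omega d_k$. Then (22) follows from (5) and (19).

By (10),

$$e_{j+1}=e_j-h_jA(\bar x_j-x^\dagger)+h_jf(\bar x_j).$$

Let $U_j=\max_{i\le j}\|E_\alpha e_i\|$. Since $\bar x_j$ is a convex combination of iterates with index at most $j$,

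$$U_{j+1}\le(1+\alpha h_j)U_j+2\alpha h_jF_\alpha(\bar x_j).$$

Induction gives (23). □

**Theorem 2** *For every weight, the error of Algorithm 2 decreases in every step. If $WT$ is bounded, then for every integer $m\ge1$,*

$$\|x_K-x^\dagger\|\le C\inf_{\alpha>0}\Big(\|\alpha^m(A+\alpha)^{-m}x^\dagger\|+\delta\|(A+\alpha)^{-1}S\|\Big),$$

*where $C$ depends only on $m$ and $\tau$.*

PROOF. Monotonicity is contained in (20). Put $M=4^{m+3}$, and let $l(\alpha)$ be the last index $k\le K$ with $H_k\le M/\alpha$.

Suppose first that $k=l(\alpha)<K$, and let $\varrho$ be the tolerance of step $k$. The steps with indices $l(2\alpha),\dots,k$ have tolerances at least $\varrho$, and their coefficients $h_j$ add up to at least $M/(2\alpha)$. Summing (20) gives

$$\sqrt{2/\alpha}\,\varrho\le4M^{-1/2}\|e_{l(2\alpha)}\| .$$

With (21) and Lemma 4, this yields

$$\|e_{l(\alpha)}\|\le2^{-m-1}\|e_{l(2\alpha)}\|+C\big(\|E_\alpha x^\dagger\|+\Psi(\alpha)\big). \tag{24}$$

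If $l(\alpha)=K$, then $Ae_K=S(\zeta-d_K)$ with $\|d_K\|\le\tau\delta$. Hence $\|(I-E_\alpha)e_K\|\le4\tau\Psi(\alpha)$, and (24) follows from (23) in this case too.

We now iterate (24). The errors are bounded by $\|x^\dagger\|$, the function $\Psi$ is nonincreasing, and

$$\|E_{2^i\alpha}x^\dagger\|\le2^{(i+1)m}\|\alpha^m(A+\alpha)^{-m}x^\dagger\|\qquad(i\ge0).$$

Summing the geometric series bounds $\|e_{l(\alpha)}\|$ by a constant times the expression in the theorem. Finally, $\|e_K\|\le\|e_{l(\alpha)}\|$. □

**Remark 3** The filter of $m$-times iterated Tikhonov regularization lies between $(\lambda+\alpha)^{-1}$ and $m(\lambda+\alpha)^{-1}$. The infimum in Theorem 2 is therefore equivalent to the error of that method, with weight $W$, for the given $x^\dagger$, the worst noise and the best a priori parameter. Algorithm 2 matches it for all $m$ at once. The constant does not depend on $T$ or $W$, so the estimate is uniform under discretization.

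### 3.3 Rates and iteration numbers

Algorithm 2 may be interrupted at any time, and further steps never increase the error. If the exponent $a$ in (4) is known, one can also detect when further steps are unnecessary. Before making a step, test whether

$$\hat g_k\le\tau\delta\,\omega^{1-a/(2t)}, \tag{25}$$

and if so, end the whole iteration. The test involves neither $\overline m$ nor the smoothness of $x^\dagger$.

**Theorem 3** *Let Assumption 1, (7) and (8) hold, let $\delta\le R$, and put*

$$\Delta=R^{\frac a{a+u}}\delta^{\frac u{a+u}},\qquad N=(R/\delta)^{\frac{a-t}{(a+u)(\sigma+1)}} .$$

*There is a constant $C$, depending only on $a,t,\overline m,u,\tau,c_0$ and $\sigma$, with the following properties.*

(a) *If $t\le a/2$, then Algorithm 1 with rule (12) and $\kappa(\alpha)=(\overline m/\sqrt\alpha)^q$ stops after at most $CN$ steps, with error at most $C\Delta$.*

(b) *Suppose that*

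$$u(2t-a)<a(a-t), \tag{26}$$

*which is no restriction for $t\le a/2$. Then Algorithm 2 reaches an error of at most $C\Delta$ within $CN$ steps, and all later iterates satisfy the same bound.*

(c) *Under (26), Algorithm 2 with the test (25) stops after at most $CN$ steps, with error at most $C\Delta$.*

*If (7) is weakened to $\|x^\dagger-A^\mu w\|\le\varepsilon$ with $\|w\|\le R$, the final errors in (b) and (c) are at most $C(\Delta+\varepsilon)$.*

PROOF. By homogeneity we may assume $R=1$. With $\alpha_*=\delta^{1/(\mu+\vartheta)}$ we have $\Delta=\alpha_*^\mu$ and $N=\alpha_*^{-1/(2\sigma+2)}$.

*Part (a).* Since $\beta(\alpha)\le C\alpha^\mu$ and $\eta(\alpha)/\sqrt\alpha=\overline m^q\delta\alpha^{-\vartheta}$, the error bound follows from Theorem 1.

For sufficiently small $c>0$, the number $\alpha=c\alpha_*$ is admissible in the sense of that proof, so that $k_*\le k(\alpha)$. Fix an integer $m\ge\mu+1$, and let $j\ge2$ be minimal with $4c_0j^{-2\sigma-2}\le\alpha$. Take $p$ and $\gamma\le\alpha$ from Lemma 1, and put $k=(m+1)j\le CN$. It suffices to show $k_*\le k$, and for this we may assume $k<k(\alpha)$.

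Write $x_k=Px^\dagger+v$, where $P$ is the $A$-orthogonal projection onto $\mathcal K_k$. Then $\|v\|_A^2=\langle\xi,v\rangle$, and (14) gives $\|v\|_A\le\sqrt2\eta(\gamma)$. We compare $Px^\dagger$ with $\phi(A)b\in\mathcal K_k$, where $\phi=(1-p)/\lambda$. Lemma 1 and (13) give

$$\|x_k-x^\dagger\|_A\le2\sqrt2\,\eta(\gamma)+(m\gamma)^{\mu+1/2},\qquad \hat g_k\le\|p(A)b\|\le\sqrt\gamma\,\eta(\gamma)+(m\gamma)^{\mu+1}.$$

For small $c$ we have $m^{\mu+1}\gamma^{\mu+1/2}\le(\tau-4)\eta(\gamma)$. By (18), rule (12) then holds at step $k$.

*Part (b).* We allow $\varepsilon\ge0$ from the outset. For stage $n$, with $\omega_n=2^n$, define $\alpha_n$ and $\chi_n$ by

$$\alpha_n^{\mu+1/2}=\delta\sqrt{\omega_n},\qquad\chi_n=(\delta\alpha_n^{-\mu-\vartheta})^{1/q}.$$

The tolerance of the stage and its level then satisfy

$$\varrho_n=\tau\alpha_n^{\mu+1/2},\qquad\omega_n^{-1/q}=\chi_n^2\alpha_n . \tag{27}$$

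As $n$ grows, $\alpha_n$ increases and $\chi_n$ decreases, both geometrically. Let $D_n$ be the norm of the error at the start of stage $n$. Put

$$c_1=\sum_{i\ge1}2^{-i/(2\mu+1)},\qquad c_2=16\tau^2c_1,\qquad M=8e^{c_2}.$$

We claim that, for a sufficiently small constant $\chi\in(0,1)$,

$$D_n\le M\alpha_n^\mu\qquad\text{whenever }\chi_n\le\chi\text{ and }\varepsilon\le\alpha_n^\mu . \tag{28}$$

This is true for large $n$, where $D_n=\|x^\dagger\|$. Let $n$ satisfy the two conditions, and assume the bound for all stages $l>n$. Let $x_k$ be the starting point of stage $n$.

By (20), the coefficients $h_j$ of stage $l>n$ add up to at most

$$4D_l^2/\varrho_l^2\le M^2/\alpha_l . \tag{29}$$

Hence $H_k\le c_1M^2/\alpha_n$. We apply Lemma 4 with $\alpha=(4\tau/M)^2\alpha_n\le\alpha_n$. Then

$$\alpha H_k\le c_2,\qquad\sqrt{2/\alpha}\,\varrho_n\le\tfrac12M\alpha_n^\mu,\qquad\|E_\alpha x^\dagger\|\le\alpha^\mu+\varepsilon\le2\alpha_n^\mu .$$

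Therefore

$$D_n\le\tfrac34M\alpha_n^\mu+Z,\qquad Z=2F_\alpha(x_k)+2e^{c_2}\alpha\sum_{j<k}h_jF_\alpha(\bar x_j). \tag{30}$$

If $t\le a/2$, then (21) and Proposition 1 give

$$Z\le C\delta\alpha_n^{-\vartheta}=C\chi_n^q\alpha_n^\mu .$$

If $t>a/2$, we use the representation $f(x)=T^*W_\omega\zeta+(A-A_\omega)(x-x^\dagger)$. By Proposition 1, (27) and monotonicity of the error, in any stage $l$ we have

$$\|f(x)\|\le\overline m\,\chi_l\alpha_l^{\mu+1}+\overline m^2\chi_l^2\alpha_lD_l .$$

With $F_\alpha\le\|f\|/\alpha$, (29) and the induction hypothesis, we obtain

$$Z\le C\chi_n^2D_n+C\sum_{l\ge n}\chi_l\alpha_l^\mu .$$

The terms of this sum are proportional to $\alpha_l^{\mu-(\mu+\vartheta)/q}$. The exponent is negative precisely when (26) holds. The sum is then at most $C\chi_n\alpha_n^\mu$.

In both cases, $Z\le C\chi^{\min(q,1)}(\alpha_n^\mu+D_n)$ with $C$ independent of $\chi$ and $n$. For small $\chi$, inequality (30) gives $D_n\le M\alpha_n^\mu$. This proves (28).

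From now on, let $n$ be the smallest index satisfying both conditions in (28). Since $\delta\le1$, we have $\alpha_0\le1$, and (27) gives $\chi_0\ge1$. Thus $n\ge1$, and $n-1$ violates one of the conditions. It follows that

$$\alpha_n\ge\alpha_*,\qquad D_n\le M\alpha_n^\mu\le C(\Delta+\varepsilon).$$

All later errors are at most $D_n$. By Lemma 3, the number of steps before stage $n$ is at most

$$C\sum_{l>n}(D_l/\varrho_l)^{\frac1{\sigma+1}}\le C\sum_{l>n}\alpha_l^{-\frac1{2\sigma+2}}\le CN .$$

*Part (c).* In stage $l$, the test (25) reads $\hat g_k\le\varrho_l\omega_l^{-1/(2q)}$. If it is satisfied, the second inequality in (20) and (27) imply

$$D_l\ge\|e_k\|\ge\frac{\tau}{2\chi_l}\,\alpha_l^\mu .$$

We may require $\chi<\tau/(2M)$. By (28), the test is then not satisfied in any stage $l\ge n$. This proves the error bound.

By the last assertion of Lemma 3, stage $l$ ends or is interrupted by (25) after at most $C\omega_l^{1/(q(2\sigma+2))}$ steps. If $\varepsilon=0$, minimality of $n$ bounds $\chi_n$ from below by a positive constant. Hence $\omega_n^{1/q}\le C/\alpha_n$ by (27). The stages $l\le n$ therefore contribute at most $C\alpha_n^{-1/(2\sigma+2)}\le CN$ steps. □

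The next result uses no source condition involving $A$.

**Corollary 1** *Consider any of the following methods:*

* *Algorithm 1 with rule (12), for bounded $WT$ and a fixed noise bound;*
* *Algorithm 2, for bounded $WT$;*
* *Algorithm 2 under Assumption 1, with or without (25).*

*For every $x^\dagger$, the error tends to zero as $\delta\to0$, uniformly over the data (2). If $x^\dagger\in\mathcal R(f_p(T^*T))$, where $f_p(\lambda)=(\log(e+1/\lambda))^{-p}$ and $p>0$, then the error is $O(|\log\delta|^{-p})$.*

PROOF. For $0<\lambda\le1$, let $G$ be the spectral projection of $T^*T$ onto $(\lambda,\infty)$, and put $\varepsilon(\lambda)=\|x^\dagger-Gx^\dagger\|$. Then $Gx^\dagger=T^*z$ with $\|z\|\le\lambda^{-1/2}\|x^\dagger\|$. Since $T^*T\le A$, we can also write $Gx^\dagger=A^{1/2}w$ with $\|w\|\le\|z\|$.

In the first two cases, apply Theorem 1, or Theorem 2 with $m=1$, and take $\alpha=\sqrt\delta$. Note that $\kappa(\alpha)/\sqrt\alpha\le\kappa(1)/\alpha$ for $\alpha\le1$. In the third case, apply Theorem 3 with $u=a-t$, which always satisfies (26). In each case there is a $c>0$ such that, for $\delta\le1$, the error is at most

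$$C\big(\varepsilon(\lambda)+\lambda^{-1/2}\delta^c\big),$$

with $C$ independent of $\lambda$ and $\delta$. Choose $\lambda=\delta^c$. We have $\varepsilon(\lambda)\to0$ as $\lambda\to0$, because $x^\dagger\perp\mathcal N(T)$. Under the logarithmic condition, $\varepsilon(\lambda)=O(f_p(\lambda))$. □

This is the order known from the unpreconditioned theory [9]. Finally, we compare both methods with an ideal stopping index for Algorithm 1, which may depend on $x^\dagger$ and on the noise.

**Theorem 4** *Let $WT$ be bounded, let $\mu_0>0$, and let $1/2\le s\le1$. Suppose that for all small $\delta$, all $x^\dagger=A^{\mu_0}w$ with $\|w\|\le1$, and all data (2), some iterate of Algorithm 1 has error at most $C_0\delta^{\mu_0/(\mu_0+s)}$.*

*Then, for every $\mu>0$, Algorithm 2 has error $O(\delta^{\mu/(\mu+s)})$, uniformly for $x^\dagger=A^\mu w$ with $\|w\|\le1$. If $s>1/2$, the same holds for Algorithm 1 with rule (12) and $\kappa=\kappa_0$.*

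PROOF. Given a small $\alpha>0$, choose $\delta$ with $C_0\delta^{\mu_0/(\mu_0+s)}=\alpha^{\mu_0}/2$. Suppose that $\delta\|A^{-1}(I-E_\alpha)S\|>\alpha^{\mu_0}$. Then there is a $\zeta$ with $\|\zeta\|\le\delta$ such that

$$x^\dagger=-A^{-1}(I-E_\alpha)S\zeta$$

has norm $\alpha^{\mu_0}$. This element lies in the source set. For the data $Tx^\dagger+\zeta$ we have $b=E_\alpha S\zeta$, so all iterates of Algorithm 1 are orthogonal to $x^\dagger$. Their errors are at least $\alpha^{\mu_0}$, a contradiction.

Thus $\|A^{-1}(I-E_\alpha)S\|\le C\alpha^{-s}$ for small $\alpha$. Since $S$ is bounded, it follows that

$$\|(E_{2\alpha}-E_\alpha)S\|\le C\alpha^{1-s}\qquad\text{for all }\alpha>0 .$$

For $s<1$, summation over dyadic intervals gives $\|(A+\alpha)^{-1}S\|\le C\alpha^{-s}$. If also $s>1/2$, it gives $\kappa_0(\alpha)\le C\alpha^{1/2-s}$. For $s=1$, both bounds are immediate. Now apply Theorem 2 with $m\ge\mu$, and Theorem 1, taking $\alpha=\delta^{1/(\mu+s)}$. □

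## 4 Examples

The first example shows why a new rule or a modified iteration is necessary. The other two specialize Theorem 3; the iteration numbers stated there are proved bounds.

**Example 1 (Failure of the discrepancy principle)**

Let $0<t\le a/2$, and let $\mathcal X=\mathcal Y$ have the orthonormal basis $\{\varphi_j,\psi_j\}_{j\ge1}$. With $\lambda_j=2^{-j}$, define

$$L\varphi_j=\varphi_j,\qquad L\psi_j=\lambda_j^{-\frac1{2(a-t)}}\psi_j,\qquad T\varphi_j=\lambda_j^{1/2}\varphi_j,\qquad T\psi_j=\lambda_j^{\vartheta}\psi_j .$$

Then (4) holds with $\overline m=1$, and $A$ has the eigenvalue $\lambda_j$ on both $\varphi_j$ and $\psi_j$. Take

$$x^\dagger=\sum_{i\ge1}i^{-1}\lambda_i^\mu\varphi_i,\qquad\delta=\frac{\lambda_j^{\mu+1/2}}{2\tau j},\qquad y^\delta=y+\delta\psi_j .$$

Let $x=\phi(A)b$ for any polynomial $\phi$, and put $c=\lambda_j\phi(\lambda_j)$. The $\varphi_j$-component of $y^\delta-Tx$ is $2\tau\delta(1-c)$. If $x$ satisfies (3), then $c\ge1/2$. The $\psi_j$-component of $x$ is $c\delta\lambda_j^{-\vartheta}$, and hence

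$$\|x-x^\dagger\|\ge\frac1{4\tau j}\,\lambda_j^{\frac{u-t}{2(a-t)}} .$$

For $u<t$ this tends to infinity with $j$, for any fixed $\tau$.

The methods of Theorem 3 attain the rate $\delta^{u/(a+u)}$ for this operator. No method has a better order on the set (7) with $R=1$: for $\delta=\lambda_j^{\mu+\vartheta}$, both solutions $\pm\lambda_j^\mu\psi_j$ are compatible with $y^\delta=0$. This last argument applies to all $0<t<a$.

**Example 2 (An integral equation with a degenerate factor)**

On $L_2(0,1)$, let $L^2=-d^2/ds^2$ with Dirichlet conditions, and let $Tx=L^{-2}(\sqrt s\,x)$. This is the adjoint of the operator in [3, Example 2]. Since $L^2T$ is multiplication by $\sqrt s$, condition (4) holds with $a=2$, and there is no lower bound of the same order.

Suppose that $x^\dagger=\sqrt s\,v$ with $v\in\mathcal D(L^u)$ and $0<u<2$. For $t=2-u$, Remark 1 shows that (7) holds. Condition (26) is satisfied, and (8) holds with $\sigma=u$. Algorithm 2 with the test (25) therefore has error $O(\delta^{u/(2+u)})$ and stops after

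$$O\big(\delta^{-\frac u{(2+u)(1+u)}}\big)$$

steps. For $u<1$ we have $t>a/2$. In that case $WT$ is not a bounded operator on $\mathcal X$, so Algorithm 1 is not defined for general noisy data.

**Example 3 (An inverse source problem)**

Let $T$ be the solution operator of the two-dimensional elliptic problem in [3, Example 1], and let $L^2$ be the Dirichlet Laplacian, scaled so that $L\ge I$. The two sides of (4) are equivalent with $a=2$, and (8) holds with $\sigma=(2-t)/2$. The discontinuous source considered there lies in $\mathcal R((T^*T)^{u/4})$ for every $u<1/2$.

For such $u$, choose $t=2-u$. By Remark 1 and Theorem 3(c), the rate $\delta^{u/(2+u)}$ is attained after

$$O\big(\delta^{-\frac{2u}{(2+u)^2}}\big)$$

steps. As $u\to1/2$, the exponent of $1/\delta$ tends to $4/25$. The corresponding exponents in [3] are $2/5$ for CGNE and $4/15$ for preconditioning at the limit $a/2$.

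## References

[1] G. Blanchard and P. Mathé. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems*, 28:115011, 2012.

[2] M. Donatelli and M. Hanke. Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring. *Inverse Problems*, 29:095008, 2013.

[3] H. Egger. Preconditioning CGNE-iterations for inverse problems. Report, SFB F013, Linz. Journal version: *Numer. Linear Algebra Appl.*, 14:183–196, 2007. Numbered items refer to the report.

[4] H. Egger. $\mathcal Y$-scale regularization. *SIAM J. Numer. Anal.*, 46:419–436, 2008.

[5] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005.

[6] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[7] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow, 1995.

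[8] M. Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. *Numer. Funct. Anal. Optim.*, 18:971–993, 1997.

[9] T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, 21:439–464, 2000.

[10] L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

[11] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16, 1986.
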